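\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\MMS}{\mathrm{MMS}}
\newcommand{\EFone}{\mathrm{EF}1}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hc}{\widehat{c}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{\bfseries Monotone Rules for Chore Division\\ under Binary Supermodular Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the agents' costs for indivisible chores are supermodular with binary marginals, every instance admits a Pareto efficient allocation that meets the minimax share ($\MMS$) guarantee. We ask whether such allocations can be selected \emph{monotonically}, so that no agent ever gains from the appearance of an additional chore. We show that a deterministic selection exists for $n$ agents if and only if $n\le 2$, and that a randomized one exists for every $n$.

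In particular, for binary supermodular costs we develop a polynomial-time randomized rule that is $(i)$ $\MMS$-fair and Pareto efficient in every outcome, $(ii)$ envy-free in expectation, and $(iii)$ monotone in the sense of stochastic dominance: nobody gains when chores are added, when agents leave, or when marginal costs rise. By contrast, it is known that under additive costs efficiency, a fair share guarantee, and monotonicity in the chores are incompatible even for divisible chores. Additionally, we show that monotonicity in the set of agents alone can be achieved deterministically for every $n$, together with $\MMS$ and Pareto efficiency.
\end{abstract}

\section{Introduction}

Binary supermodular costs describe agents who can absorb some chores for free, up to a combinatorial capacity, and pay one unit for each chore beyond it. Barman, Narayan, and Verma~\cite{BNV23} proved that this class supports strong guarantees. Pareto efficiency can be combined with envy-freeness up to one chore ($\EFone$), with the minimax share ($\MMS$) guarantee, or with Lorenz domination. They also proved that Lorenz domination is incompatible with the other two criteria.

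These guarantees concern one instance at a time. A team that adopts a division rule, however, will see its tasks and its membership change. If the workload grows, then nobody should end up better off; otherwise that agent has a reason to create work. This requirement is known as \emph{resource monotonicity}. Similarly, \emph{population monotonicity} requires that nobody gains when a colleague leaves.

The $\MMS$ algorithm of~\cite{BNV23} is not resource-monotone. Consider two chores and two agents. Agent~1 can do either chore for free but pays one unit for the pair, and agent~2 pays one unit for each chore. The $\MMS$ guarantee forces the costs $(0,1)$. Now add a third chore that is free for agent~2 and costs agent~1 one unit. The minimax share of agent~1 rises to one, and the algorithm, which fills the agents up to their shares in order, returns the costs $(1,0)$. The new chore has relieved agent~2 of her entire burden.

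The Lorenz dominating algorithm of~\cite{BNV23} has no such defect, since it splits the minimum social cost as evenly as possible. But it can charge an agent more than her minimax share. This leads to the following question, which to our knowledge has not been considered.
\begin{center}
\emph{Under binary supermodular costs, can a Pareto efficient rule be both $\MMS$-fair and monotone?}
\end{center}
Classical results suggest a negative answer. Efficiency, resource monotonicity, and the guarantee of an equal split are incompatible for divisible goods with complementarities~\cite{MT88}, and for divisible chores even under additive costs~\cite{BMSY17}. We show that in the present setting the answer depends on whether the rule may randomize.

\subsection{Our Results}

All the results below are for binary supermodular costs, and the algorithms use value queries only.

Our main positive result (Theorem~\ref{thm:main}) is a polynomial-time randomized rule for any number of agents. Each of its outcomes is $\MMS$-fair and Pareto efficient, and it is envy-free in expectation. Whenever chores are added, agents leave, or marginal costs rise, the cost of every remaining agent weakly increases in the sense of stochastic dominance. The lottery exposes the agents to little risk: each agent's cost takes one of two consecutive integer values.

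The rule constructs a single fractional \emph{common bundle} and charges every agent, in expectation, her own cost for it. We show that each agent can be given a copy of this bundle and that the remaining chores can then be distributed at no further cost. This yields envy-freeness. We also show that the common bundle can only grow as the instance becomes harder. This yields monotonicity.

Our main negative result (Theorem~\ref{thm:impossible}) shows that randomization is necessary. For every $n\ge3$, no deterministic rule for $n$ agents is Pareto efficient, $\MMS$-fair, and resource-monotone. This holds even if the cost of a bundle is the number of its chores left over by a maximum matching into the agent's free time slots.

Three further results delimit these theorems. For at most two agents, there is a deterministic rule that is Pareto efficient, $\MMS$-fair, $\EFone$, and monotone in all three senses (Theorem~\ref{thm:two}). For any number of agents, there is a deterministic rule that is Pareto efficient, $\MMS$-fair, and population-monotone (Theorem~\ref{thm:population}). Finally, rising \emph{marginal} costs cannot be replaced by rising costs in Theorem~\ref{thm:main}: together with efficiency and equal treatment of identical agents, the stronger requirement forces an even split of the expected social cost (Proposition~\ref{prop:lorenz}).

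Our ex-post fairness notion is $\MMS$. For three or more agents, we do not determine whether $\EFone$ is compatible with efficiency and resource monotonicity.

\subsection{Additional Related Work}

\noindent\textbf{\textit{Monotonicity.}}
Population monotonicity is due to Thomson~\cite{Tho83}, and the conflict between resource monotonicity and fairness was identified by Moulin and Thomson~\cite{MT88}. Bogomolnaia et al.~\cite[Proposition~2]{BMSY17} prove that, for three or more agents with additive costs over two or more divisible chores, no efficient and resource-monotone rule limits every agent to a $1/n$ fraction of her total cost. For indivisible goods, monotonicity is studied by Chakraborty et al.~\cite{CSS21}, and recent work shows that each of the two axioms is incompatible with $\EFone$ and Pareto efficiency under additive valuations~\cite{Mon26}. The closest positive result is that of Suksompong and Teh~\cite{ST23}, who show that concave welfarist rules are resource- and population-monotone for goods with matroid-rank valuations. That approach does not apply here: minimizing the sum of a strictly convex increasing function of the costs produces the even split, which can violate $\MMS$.

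\medskip\noindent\textbf{\textit{Binary marginals.}}
Viswanathan and Zick~\cite{VZ23} extend the Lorenz domination result of~\cite{BNV23} to weighted objectives. Lotteries that are envy-free ex ante and approximately fair ex post~\cite{AFSV24} are known for matroid-rank goods~\cite{BEF21} and for binary additive chores~\cite{SC24,LWZ26}, in both cases together with efficiency.

\medskip\noindent\textbf{\textit{Techniques.}}
Making every agent indifferent to one reference bundle is the idea of egalitarian equivalence of Pazner and Schmeidler~\cite{PS78}; our contribution is the choice of the bundle. The proof of Lemma~\ref{lem:grow} uses the lattice argument of Topkis~\cite{Top78}. Implementing a fractional allocation through an integral polytope is standard; see, e.g.,~\cite{BCKM13}. The rule of Theorem~\ref{thm:population} is modeled on divisor methods of apportionment~\cite{BY01}.

\medskip\noindent{\bf Organization of This Paper.}
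Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:common} constructs the common bundle, and Section~\ref{sec:rule} turns it into the randomized rule. Section~\ref{sec:impossible} proves the impossibility for deterministic rules, and Section~\ref{sec:det} presents the two deterministic positive results.

\section{Notations and Preliminaries}\label{sec:prelim}

An instance $\I=\langle N,S,\{c_i\}_{i\in N}\rangle$ has a set $N$ of $n\geq 1$ agents and a set $S$ of $m$ chores. Agents and chores are named by positive integers, so their order is the same in all instances. An allocation $(A_i)_{i\in N}$ is a partition of $S$ into possibly empty bundles. We write $X+e$ for $X\cup\{e\}$, $z(X)$ for $\sum_{e\in X}z_e$, and $\one_X$ for the indicator vector of $X$. Also, $\one\coloneqq\one_S$, and $\one_e$ and $\one_i$ are the unit vectors of a chore $e$ and an agent $i$.

\medskip\noindent{\bf Cost functions.}
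Throughout, each $c_i$ is \emph{binary supermodular}: $c_i(\emptyset)=0$, and the marginal $c_i(X+e)-c_i(X)$ lies in $\{0,1\}$ and is nondecreasing in $X\subseteq S\setminus\{e\}$. Algorithms access $c_i$ through a value oracle.

\medskip\noindent{\bf Efficiency and fairness.}
An allocation is \emph{Pareto efficient} if no allocation lowers some agent's cost without raising another's. Its social cost is $\sum_i c_i(A_i)$, and $c^*$ denotes the minimum social cost. The minimax share $\tau_i$ is the minimum of $\max_j c_i(X_j)$ over all partitions $(X_1,\dots,X_n)$ of $S$. An allocation is \emph{$\MMS$-fair} if $c_i(A_i)\le\tau_i$ for all $i$. It is $\EFone$ if, for all $i,j$ with $A_i\neq\emptyset$, some $e\in A_i$ satisfies $c_i(A_i\setminus\{e\})\le c_i(A_j)$.

\medskip\noindent{\bf Rules and monotonicity.}
A \emph{rule} maps each instance to a lottery over allocations. It is \emph{deterministic} if each lottery has a single outcome. A rule is Pareto efficient, $\MMS$-fair, or $\EFone$ if all its outcomes are. It is \emph{ex-ante envy-free} if $\E[c_i(A_i)]\le\E[c_i(A_j)]$ always holds for all $i,j$.

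We say that $\I'=\langle N',S',\{c'_i\}\rangle$ is \emph{harder} than $\I$, and write $\I\preceq\I'$, if $N'\subseteq N$, $S\subseteq S'$, and
\[
c_i(X+e)-c_i(X)\ \le\ c'_i(X+e)-c'_i(X)\qquad\text{for all } i\in N',\ X\subseteq S,\ e\in S\setminus X .
\]
A rule is \emph{monotone} if, whenever $\I\preceq\I'$, its outcomes $(A_i)$ and $(A_i')$ on the two instances satisfy
\[
\Pr[c_i(A_i)\ge \ell]\ \le\ \Pr[c'_i(A'_i)\ge \ell]\qquad\text{for all } i\in N' \text{ and all }\ell .
\]
It is \emph{resource-monotone} if this holds when $N'=N$ and each $c_i$ is the restriction of $c_i'$ to $S$. It is \emph{population-monotone} if this holds when $S'=S$ and $c_i'=c_i$ for all $i\in N'$.

\medskip\noindent{\bf Matroids and rank functions.}
Write $r_i(X)\coloneqq|X|-c_i(X)$. We use the following results of Barman et al. The second expressions in (b) and (c) follow from the first ones by the matroid union theorem.

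\begin{lemma}[\cite{BNV23}]\label{lem:bnv}
\leavevmode
\begin{itemize}
\item[(a)] The function $c_i$ is binary supermodular iff $r_i$ is the rank function of a matroid $\mathcal{M}_i$.
\item[(b)] If $\widehat r$ is the rank function of the union of the $\mathcal{M}_i$, then $c^*=m-\widehat r(S)=\max_{X\subseteq S}\big(|X|-\sum_i r_i(X)\big)$.
\item[(c)] If $r_{i\times n}$ is the rank function of the $n$-fold union of $\mathcal{M}_i$, then
\[
\tau_i=\Big\lceil \frac{m-r_{i\times n}(S)}{n}\Big\rceil=\Big\lceil\max_{U\subseteq S}\Big(\frac{|U|}{n}-r_i(U)\Big)\Big\rceil .
\]
Moreover, $\sum_i\tau_i\ge c^*$.
\item[(d)] There are disjoint sets $(B_i)_{i\in N}$ with $c_i(B_i)=0$ that cover all but exactly $c^*$ chores.
\end{itemize}
The numbers $c^*$ and $\tau_i$ and the sets $B_i$ can be computed in polynomial time.
\end{lemma}

\begin{lemma}\label{lem:profiles}
Every $x\in\mathbb{Z}_{\ge0}^N$ with $\sum_i x_i=c^*$ is the cost profile of an allocation, which can be found in polynomial time. Consequently, an allocation is Pareto efficient iff its social cost is $c^*$.
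\end{lemma}
\begin{proof}
Give agent $i$ the set $B_i$ and $x_i$ of the uncovered chores. Her cost is at most $x_i$, and equality holds because the social cost is at least $c^*$. Any cost profile with sum larger than $c^*$ is dominated by such a vector $x$, whereas a profile with sum $c^*$ cannot be dominated.
\end{proof}

We extend $c_i$ to fractional bundles $z\in\R_{\ge0}^S$ by
\[
\hc_i(z)\coloneqq\max_{U\subseteq S}\ \big(z(U)-r_i(U)\big).
\]
The function $\hc_i$ is nonnegative, convex, and nondecreasing. It satisfies $\hc_i(\one_X)=c_i(X)$ and $\tau_i=\lceil\hc_i(\one/n)\rceil$. Let $P_i$ be the independent set polytope of $\mathcal{M}_i$. We need four standard facts; see~\cite{Sch03,GLS88}.
\begin{itemize}
\item[(F1)] (Edmonds) For $z\ge0$, we have $\max\{b(S): b\in P_i,\ b\le z\}=z(S)-\hc_i(z)$.
\item[(F2)] (Edmonds) The intersection of the independent set polytopes of two matroids is the convex hull of their common independent sets.
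\item[(F3)] (Lov\'asz) Let $r$ be submodular, let $U$ be a random set with $\Pr[e\in U]=p_e$, and let $\theta$ be uniform on $[0,1]$. Then $\E[r(\{e:p_e\ge\theta\})]\le\E[r(U)]$.
\item[(F4)] Submodular functions can be minimized, and matroid polytopes separated, in polynomial time. Given a separation oracle for a nonempty polytope whose inequalities have polynomial bit size, one can in polynomial time find a point in it and write any of its rational points as a convex combination of vertices.
\end{itemize}

\section{The Common Bundle}\label{sec:common}

This section constructs a fractional bundle $y\le\one/n$ with three properties. The agents' costs for $y$ sum to exactly $c^*$ (Lemma~\ref{lem:step}). After every agent receives $y$, the remaining chores can be assigned at no additional cost (Lemma~\ref{lem:free}). Finally, $y$ grows when the instance becomes harder (Lemma~\ref{lem:grow}).

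For $y,d\in\R^S_{\ge0}$, let $\Phi(y,d)$ be the minimum social cost when every agent holds a copy of $y$ and the amount $d$ must be distributed in addition:
\[
\Phi(y,d)\coloneqq\min\Big\{\sum_{i\in N}\hc_i(y+u_i)\ :\ u_i\in\R^S_{\ge0},\ \sum_{i\in N}u_i=d\Big\}.
\]
We work mostly with a dual expression for $\Phi$. A \emph{cut} is a tuple $Q=(X,(U_i)_{i\in N})$ with $X\subseteq U_i\subseteq S$ for all $i$. Its \emph{value} for the pair $(y,d)$ is
\[
\val_{y,d}(Q)\coloneqq d(X)+\sum_{i\in N}\big(y(U_i)-r_i(U_i)\big).
\]
Cuts are closed under componentwise intersection $\wedge$ and union $\vee$. Since the $r_i$ are submodular, the value is supermodular with respect to these operations. A cut of maximum value is called \emph{optimal}. The next lemma is proved in Appendix~\ref{app:missing}.

\begin{lemma}\label{lem:dual}
For all $y,d\ge0$, we have $\Phi(y,d)=\max_Q\val_{y,d}(Q)$. In particular, $\Phi(0,\one)=c^*$.
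\end{lemma}

Number the chores $1,\dots,m$ in increasing order of their names, and let $\one_{>k}$ be the indicator vector of $\{k+1,\dots,m\}$. Subroutine~\ref{sub:common} deletes the chores one at a time. A deletion may lower the minimum social cost. If it does, every agent receives the same fraction of the deleted chore, just enough to restore the social cost to $c^*$.

\floatname{algorithm}{Subroutine}
\begin{algorithm}[ht]
\caption{\textsc{CommonBundle}}\label{sub:common}
{\bf Input:} An instance with binary supermodular costs.\qquad {\bf Output:} A vector $y\in\R^S_{\geq 0}$.
\begin{algorithmic}[1]
\STATE Compute $c^*$ and set $y^0\coloneqq0$.
\FOR{$k=1,\dots,m$}
\STATE Let $y_k$ be the least $t\ge0$ such that $\Phi(y^{k-1}+t\one_k,\ \one_{>k})\ge c^*$.
\STATE Set $y^k\coloneqq y^{k-1}+y_k\one_k$.
\ENDFOR
\RETURN $y\coloneqq y^m$.
\end{algorithmic}
\end{algorithm}

For $t\in[0,1/n]$, define the pair
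\[
\Pi_k(t)\coloneqq\big(\,y^{k-1}+t\one_k,\ \ (1-nt)\one_k+\one_{>k}\,\big).
\]
In this pair every agent holds a fraction $t$ of chore $k$, and the rest of that chore is still to be distributed.

\begin{lemma}\label{lem:step}
For every $k\in\{1,\dots,m\}$, the number $y_k$ is well defined, and the following hold.
\begin{itemize}
\item[(a)] We have $y_k\le1/n$ and $\Phi(y^k,\one_{>k})=c^*$. In particular, $\sum_i\hc_i(y)=\Phi(y,0)=c^*$.
\item[(b)] For $t\in[0,1/n]$, we have $y_k\le t$ iff some optimal cut for $\Pi_k(t)$ has $k\notin X$.
\end{itemize}
\end{lemma}
\begin{proof}
We use induction on $k$. By the previous step, or by Lemma~\ref{lem:dual} if $k=1$, we have $\Phi(\Pi_k(0))=c^*$.

If a cut has $k\in X$, then $k$ lies in all $n$ sets $U_i$, so its value for $\Pi_k(t)$ does not depend on $t$. Let $\alpha$ be the largest value of such a cut. Next, let $\beta(t)\coloneqq\Phi(y^{k-1}+t\one_k,\one_{>k})$, which is continuous and nondecreasing by Lemma~\ref{lem:dual}. When $d_k=0$, removing $k$ from $X$ does not change the value of a cut. Hence $\beta(t)$ is the largest value, for $\Pi_k(t)$, of a cut with $k\notin X$. Therefore
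\[
\Phi(\Pi_k(t))=\max\{\alpha,\beta(t)\},\qquad \max\{\alpha,\beta(0)\}=c^*,\qquad \beta(1/n)=\Phi(\Pi_k(1/n))\ge\alpha .
\]
Since $\beta$ is nondecreasing, the middle equation shows that $\beta(t)\ge c^*$ iff $\beta(t)\ge\alpha$. Thus $y_k$ exists, it is at most $1/n$, and (b) holds. Finally, $\beta(0)\le c^*$ and continuity give $\beta(y_k)=c^*$, which completes (a).
\end{proof}

The subroutine discards an amount $1-ny_k$ of each chore $k$. We next show that all the discarded amounts can be put back at once, for free.

\begin{lemma}\label{lem:free}
There are vectors $z_i\ge y$, for $i\in N$, such that $\sum_i z_i=\one$ and $\hc_i(z_i)=\hc_i(y)$ for all $i$.
\end{lemma}
\begin{proof}
It suffices to show that $\Phi(y,\one-ny)\le c^*$. Indeed, we then obtain vectors $z_i\ge y$ that sum to $\one$ and satisfy $\sum_i\hc_i(z_i)\le c^*=\sum_i\hc_i(y)$. Since each $\hc_i$ is nondecreasing, equality holds term by term.

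Let $v_k(Q)$ be the value of a cut $Q$ for the pair $(y^k,\one-ny^k)$, that is,
\[
v_k(Q)=|X|+\sum_{i\in N}\big(y^k(U_i\setminus X)-r_i(U_i)\big).
\]
Observe that
\begin{equation}\label{eq:tail}
v_k(Q)=\val_{y^k,\one_{>k}}(Q)\qquad\text{whenever } X\subseteq\{k+1,\dots,m\}.
\end{equation}
We prove by induction on $k$ that $v_k(Q)\le c^*$ for all cuts $Q$. For $k=0$ this is Lemma~\ref{lem:dual}. Let $k\ge1$. If $y_k=0$ or $k\in X$, then $v_k(Q)=v_{k-1}(Q)\le c^*$.

It remains to treat $y_k>0$ and $k\notin X$. Let $Q^*=(X^*,(U_i^*))$ be an optimal cut for $\Pi_k(0)=(y^{k-1},\one_{>k-1})$; its value is $c^*$. Removing the chores $1,\dots,k-1$ from $X^*$ does not change this value, so we may assume that $X^*\subseteq\{k,\dots,m\}$. Since $y_k>0$, Lemma~\ref{lem:step}(b) with $t=0$ gives $k\in X^*$. Together with~\eqref{eq:tail}, this yields $v_k(Q^*)=v_{k-1}(Q^*)=c^*$. By supermodularity,
\[
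v_k(Q)+c^*\ \le\ v_k(Q\vee Q^*)+v_k(Q\wedge Q^*).
\]
The first term on the right is at most $c^*$ because $k\in X\cup X^*$. The second is at most $c^*$ by~\eqref{eq:tail} and Lemma~\ref{lem:step}(a), because $X\cap X^*\subseteq\{k+1,\dots,m\}$. Hence $v_k(Q)\le c^*$. The case $k=m$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:grow}
Let $\I\preceq\I'$, and let $y$ and $y'$ be the common bundles of the two instances. Then $y_e\le y'_e$ for all $e\in S$, and $\hc_i(y)\le\hc\,'_i(y')$ for all $i\in N'$.
\end{lemma}
\begin{proof}
Primes indicate objects of $\I'$. For $i\in N'$, the marginals of $r_i'$ within $S$ are at most those of $r_i$. Using this and the submodularity of $r'_i$, we get, for all $U\subseteq S$ and $U'\subseteq S'$,
\begin{equation}\label{eq:rank}
r_i(U)-r_i(U\cap U')\ \ge\ r'_i(U)-r'_i(U\cap U')\ \ge\ r_i'(U\cup U')-r_i'(U').
\end{equation}

Fix $e\in S$ and assume inductively that $y_f\le y'_f$ for all $f\in S$ preceding $e$. Put $t\coloneqq y'_e$. If $t\ge1/n$, then $y_e\le t$ by Lemma~\ref{lem:step}(a). Otherwise, consider the pairs $(h,d)\coloneqq\Pi_e(t)$ and $(h',d')\coloneqq\Pi'_e(t)$ that belong to chore $e$ in the two instances. On $S$ we have $h\le h'$ by the induction hypothesis, and $d\le d'$ because $n'\le n$.

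By Lemma~\ref{lem:step}(b), there is an optimal cut $Q'=(X',(U_i')_{i\in N'})$ for $(h',d')$ with $e\notin X'$. Let $Q=(X,(U_i)_{i\in N})$ be any optimal cut for $(h,d)$. Define a cut $Q^-$ of $\I$ by the sets $X\cap X'$, $U_i\cap U_i'$ for $i\in N'$, and $U_i$ for $i\in N\setminus N'$. Define a cut $Q^+$ of $\I'$ by the sets $X\cup X'$ and $U_i\cup U_i'$ for $i\in N'$. By~\eqref{eq:rank},
\begin{align*}
\val_{h,d}(Q)-\val_{h,d}(Q^-)
&=d(X\setminus X')+\sum_{i\in N'}\Big(h(U_i\setminus U_i')-r_i(U_i)+r_i(U_i\cap U_i')\Big)\\
&\le d'(X\setminus X')+\sum_{i\in N'}\Big(h'(U_i\setminus U_i')-r'_i(U_i\cup U_i')+r'_i(U_i')\Big)\\
&=\val'_{h',d'}(Q^+)-\val'_{h',d'}(Q')\ \le\ 0 .
\end{align*}
So $Q^-$ is optimal for $\Pi_e(t)$, and $e\notin X\cap X'$. Lemma~\ref{lem:step}(b) now gives $y_e\le t=y_e'$.

For the second claim, note that $r'_i\le r_i$ on subsets of $S$. Thus $y(U)-r_i(U)\le y'(U)-r_i'(U)\le \hc\,'_i(y')$ for every $U\subseteq S$.
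\end{proof}

Each $y_k$ can be computed exactly by Newton's method; the details appear in Appendix~\ref{app:missing}.

\begin{lemma}\label{lem:time}
Subroutine~\ref{sub:common} can be implemented in polynomial time.
\end{lemma}

\section{A Fair, Efficient, and Monotone Rule}\label{sec:rule}

Our rule gives agent $i$ the expected cost $x_i\coloneqq\hc_i(y)$. We need a lottery that implements the fractional allocation of Lemma~\ref{lem:free} and keeps each realized cost between $\lfloor x_i\rfloor$ and $\lceil x_i\rceil$.

For this purpose, consider a ground set with a \emph{free copy} and a \emph{paid copy} of every pair $(i,e)\in N\times S$, and one dummy element for every agent. We define two matroids on it. A set is independent in $\mathcal{N}_1$ if it contains at most one of the $2n$ copies associated with each chore. It is independent in $\mathcal{N}_2$ if, for each agent $i$, its free copies for $i$ form an independent set of $\mathcal{M}_i$, and it contains at most $\lceil x_i\rceil$ elements among the paid copies and the dummy of $i$.

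\floatname{algorithm}{Algorithm}
\begin{algorithm}[ht]
\caption{\textsc{MonotoneMMS}}\label{alg:main}
{\bf Input:} An instance with binary supermodular costs.\qquad {\bf Output:} A lottery over allocations.
\begin{algorithmic}[1]
\STATE Compute $y$ by \textsc{CommonBundle}, and set $x_i\coloneqq\hc_i(y)$ for each $i\in N$.
\STATE\label{line:lp} Find $b_i\in P_i$ and $w_i\in\R^S_{\ge0}$ such that $b_i+w_i\ge y$ and $w_i(S)=x_i$ for all $i$, and $\sum_i(b_i+w_i)=\one$.
\STATE\label{line:dec} Give weight $b_{ie}$ to the free copy of $(i,e)$, weight $w_{ie}$ to its paid copy, and weight $\lceil x_i\rceil-x_i$ to the dummy of $i$. Write this vector as a convex combination of common independent sets of $\mathcal{N}_1$ and $\mathcal{N}_2$.
\RETURN the lottery that draws a set from this combination and assigns chore $e$ to agent $i$ iff the set contains a copy of $(i,e)$.
\end{algorithmic}
\end{algorithm}

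\begin{theorem}\label{thm:main}
For binary supermodular costs and any number of agents, Algorithm~\ref{alg:main} is a polynomial-time randomized rule that is Pareto efficient, $\MMS$-fair, ex-ante envy-free, and monotone. The cost of agent $i$ has expectation $x_i\le\hc_i(\one/n)$ and always lies in $\{\lfloor x_i\rfloor,\lceil x_i\rceil\}$.
\end{theorem}
\begin{proof}
\emph{Well-definedness.} Take the vectors $z_i$ of Lemma~\ref{lem:free}. By (F1), there is $b_i\in P_i$ with $b_i\le z_i$ and $b_i(S)=z_i(S)-x_i$. Together with $w_i\coloneqq z_i-b_i$, this solves the system in Line~\ref{line:lp}. For any solution of that system, the vector in Line~\ref{line:dec} lies in the independent set polytopes of both $\mathcal{N}_1$ and $\mathcal{N}_2$, so the decomposition exists by (F2). The running time is polynomial by Lemma~\ref{lem:time} and (F4).

Every valid inequality that is tight for this vector is tight for each set in the support of the decomposition. Hence each such set contains exactly one copy of every chore, and so defines an allocation. It also contains exactly $\lceil x_i\rceil$ elements among the paid copies and the dummy of $i$, and it omits the dummy if $x_i$ is an integer. Therefore the number $p_i$ of paid copies of agent $i$ lies in $\{\lfloor x_i\rfloor,\lceil x_i\rceil\}$, and $\E[p_i]=w_i(S)=x_i$.

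\medskip\noindent\emph{Efficiency.} The free copies of agent $i$ are independent in $\mathcal{M}_i$, so $c_i(A_i)\le p_i$. Thus every outcome satisfies
\[
c^*\ \le\ \sum_i c_i(A_i)\ \le\ \sum_i p_i .
\]
The right-hand side has expectation $\sum_i x_i=c^*$ by Lemma~\ref{lem:step}(a). Hence every outcome has social cost $c^*$, and $c_i(A_i)=p_i$ for all $i$.

\medskip\noindent\emph{Fairness.} Since $y\le\one/n$, we have $x_i\le \hc_i(\one/n)$, and so $c_i(A_i)\le\lceil x_i\rceil\le\tau_i$. Furthermore, $\hc_i$ is convex and nondecreasing, so for all agents $i$ and $j$,
\[
\E[c_i(A_j)]=\E[\hc_i(\one_{A_j})]\ \ge\ \hc_i(b_j+w_j)\ \ge\ \hc_i(y)=\E[c_i(A_i)] .
\]

\noindent\emph{Monotonicity.} The cost of agent $i$ has mean $x_i$ and lies in $\{\lfloor x_i\rfloor,\lceil x_i\rceil\}$. It is therefore distributed as $\lfloor x_i+\theta\rfloor$, with $\theta$ uniform on $[0,1)$. If $\I\preceq\I'$ and $i\in N'$, then $x_i\le x'_i$ by Lemma~\ref{lem:grow}, and stochastic dominance follows.
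\end{proof}

Our definition of a harder instance compares marginal costs. One could demand more, namely that no expected cost falls when the cost functions rise \emph{pointwise}, that is, when $c_i'(X)\ge c_i(X)$ for all $i$ and $X$. This demand leads back to the even split of the Lorenz dominating allocations.

\begin{proposition}\label{prop:lorenz}
Consider a Pareto efficient rule for binary supermodular costs that gives equal expected costs to agents with identical cost functions. If no expected cost falls when the cost functions rise pointwise, then every agent has expected cost $c^*/n$ in every instance.
\end{proposition}
\begin{proof}
Take the sets $B_i$ of Lemma~\ref{lem:bnv}(d), and let $B$ be their union. Define $c_i'(X)\coloneqq|X\setminus B_i|$ and $c_i''(X)\coloneqq|X\setminus B|$. Then $c_i\le c_i'$ and $c_i''\le c_i'$ pointwise, and all three instances have minimum social cost $m-|B|=c^*$. Comparable vectors with equal sums coincide, so the three vectors of expected costs are equal. In the last instance all agents are identical.
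\end{proof}

Such a rule is not $\MMS$-fair, since the two-chore instance from the introduction has $c^*=1$ and $\tau_1=0$.

\section{Incompatibility for Deterministic Rules}\label{sec:impossible}

Algorithm~\ref{alg:main} leaves less than one unit of each agent's cost to chance. This section shows that even this much randomness cannot be removed.

\begin{theorem}\label{thm:impossible}
For every $n\ge3$, no deterministic rule for $n$ agents with binary supermodular costs is Pareto efficient, $\MMS$-fair, and resource-monotone. This holds even if all the matroids $\mathcal{M}_i$ are transversal.
\end{theorem}

Suppose, for the rest of the section, that such a rule exists. We consider instances in which the axioms determine all the costs, and ask who pays for one further chore. For each agent $j$ we describe an enlargement of the instance. If $j$ was the payer before this enlargement, she remains the payer; if she was, in a suitable sense, second in line, she becomes the payer (Lemma~\ref{lem:push}). An averaging argument then shows that this cannot hold for all agents at once.

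Let $L\coloneqq16n^9+1$, and let $\Omega$ be a set of $n^2L+2n^2$ chores. A \emph{slot} is a pair $(i,W)$ with $i\in N$ and $W\subseteq\Omega$; it belongs to agent $i$ and accepts the chores of $W$. For $Y\subseteq\Omega$ and a set $O$ of slots, consider the instance with chores $Y$ in which $r_i(X)$ is the size of a maximum matching of $X$ into the slots of $i$ in $O$. Let $c^*(Y,O)$ and $\tau_i(Y,O)$ be its minimum social cost and its minimax shares. By Lemma~\ref{lem:bnv}:
\begin{itemize}
\item $c^*(Y,O)$ is the number of chores left over by a maximum matching of $Y$ into $O$;
\item $\tau_i(Y,O)=\lceil D_i/n\rceil$, where $D_i$ is the number of chores left over when only the slots of $i$ in $O$ are used, each with capacity $n$.
\end{itemize}
Our first step shows that removing a slot can be simulated by adding chores.

\begin{lemma}\label{lem:block}
There are vectors $x(Y,O)\in\mathbb{Z}^N_{\ge0}$, one for each pair $(Y,O)$, such that
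\begin{itemize}
\item[(P1)] $\sum_i x_i(Y,O)=c^*(Y,O)$;
\item[(P2)] $x_i(Y,O)\le\tau_i(Y,O)$ for all $i$;
\item[(P3)] $x(Y,O)\le x(Y',O')$ whenever $Y\subseteq Y'$ and $O\supseteq O'$.
\end{itemize}
\end{lemma}
\begin{proof}
We build one large instance with transversal matroids. Its chores are $\Omega$ and, for every possible slot $\sigma=(i,W)$, a set $K_\sigma$ of $n$ new chores. For each $\sigma$ we create $n$ slots in the large instance: one for agent $i$ that accepts $W\cup K_\sigma$, and one for every other agent that accepts only $K_\sigma$. Let $x(Y,O)$ be the cost profile chosen by the rule on the restriction of this instance to the chores $Y\cup\bigcup_{\sigma\notin O}K_\sigma$. Resource monotonicity gives (P3).

In this restriction, the slots created for any $\sigma\notin O$ have total capacity $n$ and can be filled by $K_\sigma$. The slots created for $\sigma\in O$ act exactly as $\sigma$ does, because $K_\sigma$ is absent. So a maximum matching leaves exactly $c^*(Y,O)$ chores over. The same argument applies to the slots of a single agent with capacity $n$ each, since she has exactly one slot for each $\sigma$. Hence the restriction has minimum social cost $c^*(Y,O)$ and shares $\tau_i(Y,O)$. Now (P1) follows from Lemma~\ref{lem:profiles}, and (P2) from $\MMS$-fairness.
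\end{proof}

A \emph{context} is a set $Z$ of slots $(j,B)$ whose sets $B$ are pairwise disjoint and have size $n$. Let $Y_Z$ be the union of these sets, and call the chores of $\Omega\setminus Y_Z$ \emph{fresh}. The \emph{signature} of $Z$ is the vector $t\in\mathbb{Z}_{\ge0}^N$ in which $t_j$ counts the slots of agent $j$.

Let $O$ be any set of slots that accept only fresh chores. For the pair $(Y_Z,Z\cup O)$, the minimum social cost is $(n-1)|Z|$, and $D_j=n(|Z|-t_j)$. The shares $|Z|-t_j$ thus sum to the minimum social cost. By (P1) and (P2), $x_j(Y_Z,Z\cup O)=|Z|-t_j$ regardless of $O$. For a set $F$ of fresh chores, define
\[
g_Z(F,O)\coloneqq x(Y_Z\cup F,\ Z\cup O)-x(Y_Z,Z).
\]
This vector is nonnegative by (P3). The matching problems for $(Y_Z,Z)$ and $(F,O)$ do not interact, and the first contributes a multiple of $n$ to each $D_j$. Hence $g_Z$ itself satisfies (P1)--(P3) on such pairs $(F,O)$.

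In particular, for a fresh chore $a$, the vector $g_Z(\{a\},\emptyset)$ is the unit vector of some agent. We call her the \emph{payer} $\pi(Z,a)$. For two distinct fresh chores $a$ and $b$, the vector $g_Z(\{a,b\},\emptyset)$ has sum $2$ and entries at most $1$. If $\pi(Z,a)=\pi(Z,b)=i$, then by (P3) it equals $\one_i+\one_j$ for some $j\ne i$. In this case we say that the pair $\{a,b\}$ has \emph{type} $(i,j)$ in $Z$.

\begin{lemma}\label{lem:push}
Let $Z$ be a context, $B$ a set of $n$ fresh chores, $u,v\in B$ distinct, and $a,b\notin B$ distinct fresh chores. Let $j\in N$ and $Z'\coloneqq Z+(j,B)$. Then $\pi(Z',a)=j$ in each of the following cases:
\begin{itemize}
\item[(a)] $\pi(Z,a)=j$;
\item[(b)] for some $i\neq j$, the pairs $\{a,b\}$ and $\{u,v\}$ both have type $(i,j)$ in $Z$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $g\coloneqq g_Z$ and $\sigma_0\coloneqq(j,B)$. The unit vector of $\pi(Z',a)$ is $g(B+a,\{\sigma_0\})-g(B,\{\sigma_0\})$, and $g_j(B,\{\sigma_0\})=0$ by (P2). So it suffices to prove that $g(B+a,\{\sigma_0\})\ge\one_j$.

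In case (a), the vector $g(\{a\},\{\sigma_0\})$ has sum $1$ and is at most $g(\{a\},\emptyset)=\one_j$. It therefore equals $\one_j$, and (P3) gives the claim.

In case (b), put $\sigma_1\coloneqq(i,\{a,b\})$ and $\sigma_2\coloneqq(i,\{a,u,v\})$. We determine seven values of $g$ in turn. In each row below, the last column follows from the sum prescribed by (P1), the stated bounds from (P3), and, where indicated, (P2).
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|l|l|c|l|c|l}
 & F & O & c^*(F,O) & \text{bounds from (P3)} & \text{(P2)} & g(F,O)\\ \hline
1 & \{a,b\} & \{\sigma_0,\sigma_1\} & 1 & \le g(\{a,b\},\emptyset)=\one_i+\one_j & \tau_i=0 & \one_j\\
2 & \{u,v\} & \{\sigma_0,\sigma_1\} & 1 & \le g(\{u,v\},\emptyset)=\one_i+\one_j & \tau_j=0 & \one_i\\
3 & \{a,b,u,v\} & \{\sigma_0,\sigma_1\} & 2 & \ge\text{rows 1 and 2} & & \one_i+\one_j\\
4 & \{a,b,u,v\} & \{\sigma_0,\sigma_1,\sigma_2\} & 1 & \le\text{row 3} & \tau_i=0 & \one_j\\
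5 & \{b\} & \{\sigma_0,\sigma_2\} & 1 & \le g(\{b\},\emptyset)=\one_i & & \one_i\\
6 & \{a,b,u,v\} & \{\sigma_0,\sigma_2\} & 2 & \ge\text{rows 4 and 5} & & \one_i+\one_j\\
7 & \{a,u,v\} & \{\sigma_0,\sigma_2\} & 1 & \le\text{row 6} & \tau_i=0 & \one_j
\end{array}
\]
Row 7 is where we use $n\ge3$: with capacity $n$, the slot $\sigma_2$ takes all three chores. Finally, (P3) gives $g(B+a,\{\sigma_0\})\ge g(\{a,u,v\},\{\sigma_0,\sigma_2\})=\one_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:impossible}]
Every context with signature $t\in\{0,\dots,L\}^N$ leaves at least $2n^2$ fresh chores. Let $\rho_j(t)$ be the probability that $\pi(Z,a)=j$, where $Z$ is a uniformly random context with signature $t$ and $a$ is a uniformly random fresh chore.

Fix $t\in\{0,\dots,L-1\}^N$. Draw $Z$ as above, and then a uniformly random sequence of $n+2$ distinct fresh chores. Call its first four entries $a,b,u,v$, and let $B$ consist of its last $n$ entries. By symmetry, for each $j$, the set $Z+(j,B)$ is a uniformly random context with signature $t+\one_j$, and $a$ is a uniformly random fresh chore for it. Let $E_j$ be the event that case (b) of Lemma~\ref{lem:push} holds for $j$. The two cases of that lemma are mutually exclusive, so
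\begin{equation}\label{eq:gain}
\rho_j(t+\one_j)\ \ge\ \rho_j(t)+\Pr[E_j].
\end{equation}

We claim that any $2n^2$ fresh chores contain two disjoint pairs of the same type. Among any $n+1$ fresh chores, two have the same payer and hence form a pair that has a type. We can greedily remove $n(n-1)+1$ such pairs, because $2n\ge n+1$ chores remain before the last removal. There are only $n(n-1)$ types, which proves the claim.

Given $Z$, we can generate $(a,b,u,v)$ by drawing a uniformly random set of $2n^2$ fresh chores and then four distinct chores from it. By the claim, $\sum_j\Pr[E_j]\ge(2n^2)^{-4}$. Together with~\eqref{eq:gain}, this gives
\[
\sum_{j\in N}\big(\rho_j(t+\one_j)-\rho_j(t)\big)\ \ge\ \frac1{16n^8}.
\]
Now sum over all $t\in\{0,\dots,L-1\}^N$. For each $j$, the terms on the left telescope along $L^{n-1}$ lines in direction $j$, and each line contributes at most $1$. Therefore $nL^{n-1}\ge L^n/(16n^8)$, that is, $L\le16n^9$. This contradicts the choice of $L$.
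\end{proof}

\section{Deterministic Monotone Rules}\label{sec:det}

Theorem~\ref{thm:impossible} needs both a third agent and a changing set of chores, as the next two results show.

\subsection{Two Agents}

\begin{theorem}\label{thm:two}
On instances with binary supermodular costs and at most two agents, there is a polynomial-time deterministic rule that is Pareto efficient, $\MMS$-fair, $\EFone$, and monotone.
\end{theorem}
\begin{proof}
Compute $x_i=\hc_i(y)$ as in Algorithm~\ref{alg:main}. A single agent receives all chores, at the integer cost $x_i=c^*$. For two agents $i<j$, we have $\lceil x_i\rceil+\lfloor x_j\rfloor=c^*$, and we realize this cost profile by Lemma~\ref{lem:profiles}. The allocation is Pareto efficient, and it is $\MMS$-fair because $y\le\one/n$. Monotonicity follows from Lemma~\ref{lem:grow}, since floors and ceilings are nondecreasing and fix integers.

For $\EFone$, let $k$ be either agent and $k'$ the other. By convexity, $c_k(A_k)+c_k(A_{k'})\ge2\hc_k(\one/2)$. The right-hand side is at least $2\tau_k-1$, because $\hc_k(\one/2)$ is a multiple of $1/2$ with ceiling $\tau_k$. Since $c_k(A_k)\le\tau_k$, we obtain $c_k(A_{k'})\ge c_k(A_k)-1$. If $c_k(A_k)=0$, agent $k$ has no envy. Otherwise $A_k$ contains a circuit of $\mathcal{M}_k$, and removing any chore of this circuit lowers her cost by one.
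\end{proof}

\subsection{Population Monotonicity}

\begin{theorem}\label{thm:population}
For binary supermodular costs and any number of agents, there is a polynomial-time deterministic rule that is Pareto efficient, $\MMS$-fair, and population-monotone.
\end{theorem}
\begin{proof}
We may assume that $m\ge1$. Let $\tau_i^q\coloneqq\lceil\hc_i(\one/q)\rceil$ be the minimax share that agent $i$ would have among $q$ agents. It is computable by Lemma~\ref{lem:bnv} and nonincreasing in $q$. It is constant for $q\ge m$, since singleton bundles are then optimal.

Give each agent $i$ the \emph{tickets} $(i,1),\dots,(i,m)$. The priority of $(i,\ell)$ is the number of $q\in\{1,\dots,m\}$ with $\tau_i^q\ge\ell$; it does not depend on which other agents are present. Sort all tickets by decreasing priority, breaking ties lexicographically, and select the first $c^*$. Using Lemma~\ref{lem:profiles}, return a Pareto efficient allocation in which each agent's cost is the number of her selected tickets.

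A ticket $(i,\ell)$ has priority at least $\min\{n,m\}$ iff $\ell\le\tau_i$. There are $\sum_i\tau_i\ge c^*$ such tickets, so no other ticket is selected. Hence the rule is $\MMS$-fair. When agents join, $c^*$ does not increase and no existing ticket moves forward in the sorted list. So no existing agent's cost increases.
\end{proof}

\appendix
\section{Missing Proofs from Section~\ref{sec:common}}\label{app:missing}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
For any feasible $(u_i)$ and any cut $Q$, we have
\[
\sum_i\hc_i(y+u_i)\ \ge\ \sum_i\big(y(U_i)+u_i(X)-r_i(U_i)\big)=\val_{y,d}(Q).
\]
So $\Phi(y,d)$ is at least the value of every cut.

Conversely, $\Phi(y,d)$ is the minimum over $(u_i)$ of the maximum over sets $(U_i)$ of $\sum_i\big((y+u_i)(U_i)-r_i(U_i)\big)$. By the minimax theorem, there are random sets $U_i$, with marginals $p_{ie}\coloneqq\Pr[e\in U_i]$, such that
\begin{align*}
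\Phi(y,d)&=\min_{(u_i)}\ \sum_i\E\big[(y+u_i)(U_i)-r_i(U_i)\big]\\
&=\sum_{e\in S}d_e\min_i p_{ie}+\sum_i\Big(\sum_{e\in S}y_ep_{ie}-\E[r_i(U_i)]\Big).
\end{align*}
Draw a single $\theta$ uniformly from $[0,1]$. Let $Q^\theta$ be the cut with $U_i^\theta\coloneqq\{e:p_{ie}\ge\theta\}$ and $X^\theta\coloneqq\bigcap_iU_i^\theta$. Then $\Pr[e\in U_i^\theta]=p_{ie}$ and $\Pr[e\in X^\theta]=\min_ip_{ie}$. By (F3), $\E[r_i(U_i^\theta)]\le\E[r_i(U_i)]$. Hence $\E[\val_{y,d}(Q^\theta)]\ge\Phi(y,d)$, and some cut attains $\Phi(y,d)$.

When $y=0$, it is optimal to take $U_i=X$ for all $i$. Lemma~\ref{lem:bnv}(b) then gives $\Phi(0,\one)=c^*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:time}]
Given the sets $U_i$, it is optimal to take $X=\bigcap_iU_i$. The resulting value is a supermodular function of $(U_i)_{i\in N}$, viewed as a subset of $N\times S$. So an optimal cut for any rational pair can be found in polynomial time by (F4).

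In iteration $k$, the function $\beta(t)=\Phi(y^{k-1}+t\one_k,\one_{>k})$ is the maximum over cuts $Q$ of the affine functions $a_Q+s_Qt$. Here $s_Q=|\{i:k\in U_i\}|\le n$, and $a_Q$ is an integer combination of $1,y_1,\dots,y_{k-1}$. If $\beta(0)\ge c^*$, then $y_k=0$.

Otherwise, start from $t=1/n$, where $\beta(t)\ge c^*$ by Lemma~\ref{lem:step}. While $\beta(t)>c^*$, take a cut $Q$ that attains $\beta(t)$ and replace $t$ by $(c^*-a_Q)/s_Q$. We have $s_Q\geq 1$, because $a_Q\le\beta(0)<c^*$. The update decreases $t$, keeps it positive, and preserves $\beta(t)\ge c^*$. If another update follows, its affine function lies strictly above that of $Q$ at the new $t$ and weakly below it at the old $t$, so its slope is smaller. Thus there are at most $n$ updates. At termination $\beta(t)=c^*$. Since $\beta$ is convex and $\beta(0)<c^*$, no smaller point reaches $c^*$, and so $t=y_k$.

Finally, each iteration $k$ multiplies a common denominator of $y_1,\dots,y_{k-1}$ by at most $n$. Hence all denominators are at most $n^m$, and all numbers have polynomial bit size.
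\end{proof}

\end{document}
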